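# The Limits of Blinded Variance Estimation for Binary Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azriel, Krieger and Kapelner (2026) estimate the variance of the difference in means for binary outcomes by a generalized Cochran–Mantel–Haenszel (CMH) statistic. Their estimator is blinded, meaning that it does not use the treatment labels. It is tight under local alternatives but biased at fixed effects. We study when a blinded estimator can do better, for $n$ subjects with bounded covariates of fixed dimension $p$.

For Lipschitz success probabilities and optimal blocking with $B$ blocks, there is a threshold at $B\asymp(n/\log n)^{p/(p+2)}$. If $B$ is of larger order, we give a blinded estimator that is consistent at all effects. If $B$ is at most of this order, we construct covariates on which the asymptotic CMH bias at small constant effects cannot be reduced, in the worst case, by any blinded estimator that is conservative under the null.

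We then consider arbitrary balanced designs on evenly spread covariates. Every design whose worst-case excess variance is $o(n^{-2/(p+2)})$ permits consistent blinded estimation of the variance, and also of the mean squared treatment effect. This rate is sharp for success probabilities that are Lipschitz in mean square, and sharp up to a logarithmic factor for Lipschitz ones.

## 1 Introduction

An experimenter assigns $n$ subjects with known covariates $x_1,\dots,x_n\in[0,1]^p$ to treatment ($W_i=+1$) or control ($W_i=-1$) and records responses $Y\in\{0,1\}^n$. The *design* is the distribution of $W$. It is *balanced* if $\sum_iW_i=0$ and $\mathbb E[W]=0$. We work in Neyman's nonparametric model. The covariates are fixed and, given $W$, the responses are independent, with success probability $p_{T,i}$ under treatment and $p_{C,i}$ under control. The average effect is estimated by $\hat\tau=\frac2nW^\top Y$.

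Azriel, Krieger and Kapelner (2026), henceforth AKK, show that optimal blocking asymptotically minimizes $\operatorname{Var}(\hat\tau)$ when the success probabilities are Lipschitz and the number of blocks diverges. They estimate this variance by
$$V_{CMH}=\frac4{n^2}Y^\top\Sigma Y,\qquad \Sigma:=\mathbb E[WW^\top].$$
This estimator is always conservative, and under blocking it is tight at local alternatives. At a fixed effect its bias has the same order as the variance.

AKK point out that $V_{CMH}$ can be computed without the realized allocation. We call a statistic *blinded* if it depends only on $Y$, the covariates and the design. Blinded variance estimates are used to revise the sample size of an ongoing trial (Gould, 1992). With the labels, tight estimation at fixed smooth effects is well studied (Pashley and Miratrix, 2021; Bai et al., 2026). We ask how far tightness can be extended without them.

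The closest earlier work concerns permuted blocks. Xing and Ganju (2005) estimate a variance from block totals, in which a constant effect cancels. Van der Meulen (2005) and Miller, Friede and Kieser (2009) study what such data reveal about the effect. These methods rely on a baseline that is common to the blocks. A covariate-balancing design is used precisely because the baseline varies between blocks, and we show that this variation can hide the effect.

The resulting problem is related to estimating a noise variance in the presence of unknown means (Matias, 2002; Wang et al., 2008; Kotekal, 2024). We borrow the Laplace-transform estimator from the first of these papers and the moment-matching approach from the other two.

We have two goals. The first is to find how many blocks are needed before a blinded estimator can remove the CMH bias. The second is to answer the same question for arbitrary designs, given only a bound $\epsilon$ on their worst-case imbalance. The table summarizes the answers, using terms defined in Section 2.

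| Designs | Covariates | Success probabilities | Blinded consistency holds if | Counterexample if |
|---|---|---|---|---|
| Optimal blocking | bounded | Lipschitz | $B\gg(n/\log n)^{p/(p+2)}$ | $B\lesssim(n/\log n)^{p/(p+2)}$ |
| All balanced designs | regular | Lipschitz in mean square | $\epsilon\ll n^{-2/(p+2)}$ | $\epsilon=B^{-2/p}\gtrsim n^{-2/(p+2)}$ |

The positive result in the second row assumes no block structure, independence or eigenvalue bound. Its estimator does not need to know the design.

## 2 Theoretical Results

### 2.1 Setup

The dimension $p$ is fixed and $n\to\infty$. Put
$$v:=\frac{p_T+p_C}2,\qquad \eta:=\frac{p_T-p_C}2,\qquad s_i:=v_i(1-v_i)-\eta_i^2,$$
and let $\bar s$ be the average of the $s_i$. Note that $s_i$ is the average of the two Bernoulli variances of subject $i$. For every balanced design, the variance formula in AKK and their Theorem 2 give
$$\sigma_n^2:=n\operatorname{Var}(\hat\tau)=\frac4nv^\top\Sigma v+4\bar s,\qquad \mathbb E[nV_{CMH}]-\sigma_n^2=\frac4n\sum_{i,j}\Sigma_{ij}^2\eta_i\eta_j.\tag{1}$$

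Without smoothness, $V_{CMH}$ cannot be improved. If $p_T=p_C=y\in\{0,1\}^n$, then $Y=y$ and $\operatorname{Var}(\hat\tau)=V_{CMH}(y)$. So a blinded estimator that is conservative in expectation at all parameters is at least $V_{CMH}$ on every data set.

We use two smoothness classes. Consider vectors $f\in\mathbb R^n$ satisfying
$$|f_i-f_j|\le\tfrac12(L_i+L_j)\|x_i-x_j\|\quad\text{for all }i,j.\tag{2}$$
The class $\mathcal F_\infty$ consists of those for which (2) holds with all $L_i=1$. This is the Lipschitz assumption of AKK, with constant one. The larger class $\mathcal F_2$ consists of those for which (2) holds with some $L_i\ge0$ such that $\frac1n\sum_iL_i^2\le1$. We call these vectors *Lipschitz in mean square*. They form a discrete Sobolev class in the sense of Hajłasz (1996).

For $q\in\{2,\infty\}$, let $\mathcal P_q$ be the set of parameters with $p_T,p_C\in\mathcal F_q\cap[0,1]^n$. For such parameters $v,\eta\in\mathcal F_q$. The *imbalance* of a design is
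$$\Delta_q:=\sup_{f\in\mathcal F_q}\frac1nf^\top\Sigma f.$$
By (1), the excess of $\sigma_n^2$ over its lower bound $4\bar s$ is at most $4\Delta_q$ on $\mathcal P_q$.

We use three further terms.

- An estimator $V$ is *uniformly consistent on* $\mathcal P_q$ if $\sup_{\mathcal P_q}\mathbb P(|nV-\sigma_n^2|>\delta)\to0$ for every $\delta>0$.
- It is *conservative under the null* if, for every $\delta>0$, $\mathbb P(nV<\sigma_n^2-\delta)\to0$ uniformly over the parameters in $\mathcal P_\infty$ with $p_T=p_C$. Under blocking, $V_{CMH}$ has this property by Theorem 3 of AKK.
- A parameter has *constant effect* $\tau$ if $p_{T,i}-p_{C,i}=\tau$ for all $i$.

### 2.2 Results for Blocking Designs

A uniform blocking design has blocks $I_1,\dots,I_B$ of even size $k=n/B$. It treats a uniformly random half of each block, independently across blocks. It is *optimal* if the blocks minimize $\sum_b\sum_{i\in I_b}\|x_i-\bar x_b\|^2$, where $\bar x_b$ is the block mean. At a constant effect $\tau$, Equation (1) becomes
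$$\mathbb E[nV_{CMH}]-\sigma_n^2=\frac k{k-1}\tau^2.\tag{3}$$

Our first theorem determines when this bias can be removed. Its proof is in Sections A.2 and A.4.

**Theorem 1.** *Let $B^*:=(n/\log n)^{p/(p+2)}$ and consider optimal blocking with $B$ blocks.*

*(a) Suppose that $B/B^*\to\infty$. For any covariates in $[0,1]^p$, there is a blinded estimator that is uniformly consistent on $\mathcal P_\infty$.*

*(b) Suppose that $B\le C_0B^*$. There are covariates in $[0,1]^p$ and a constant $\tau_0=\tau_0(C_0,p)>0$ with the following property. Fix $\tau\in(0,\tau_0]$, and let $V$ be any blinded estimator that is conservative under the null. Then, along some sequence of parameters in $\mathcal P_\infty$ with constant effect $\tau$,*
$$\mathbb P\big(nV\ge\sigma_n^2+\tau^2-\delta\big)\to1\quad\text{for every }\delta>0.\tag{4}$$
*In particular, no blinded estimator is uniformly consistent on $\mathcal P_\infty$.*

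In part (b) the block size diverges, so the unavoidable excess in (4) matches the CMH bias (3), including the constant. Variance optimality requires only $B\to\infty$. There is therefore a polynomial range of asymptotically optimal designs for which the CMH bias is the necessary price of blinding.

### 2.3 Hiding an Effect in the Baseline

Under a constant effect $\tau$, two responses in one block have covariance $-\tau^2/(4(k-1))$. A random baseline shift of order $\tau/\sqrt k$, shared by the block, cancels this covariance. An observer with many blocks could still use higher moments. The next proposition cancels those as well. Its proof is in Section A.3.

**Proposition 1.** *Consider a uniform blocking design with $k\ge5\log n$. Let $0<\tau\le1/6$, and let $J$ be an integer with $1\le J\le\lceil\log n\rceil$. There are random variables $U_0,U_1$ satisfying*
$$|U_a|\le2\tau\sqrt{(J-1)/k},\qquad \mathbb E[U_a^2]\le\tau^2/k\qquad(a=0,1)\tag{5}$$
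*with the following property. Let $\pi_a$ be the prior under which the effect is the constant $a\tau$ and, on each block, $v-\frac12$ equals an independent copy of $U_a$. Let $P_a$ be the resulting law of $Y$. Then*
$$4\,\mathrm{TV}(P_0,P_1)^2\le\exp\big\{3B(14\tau^2)^{2J}+1/n\big\}-1.\tag{6}$$

The construction rests on an exact identity. The mixed moments of distinct assignments in a block are the moments of an imaginary multiple of a Student variable. The effect therefore acts as a Gaussian baseline shift with a random *negative* variance, which a real Gaussian shift can absorb. This is an explicit relative of the signed de Finetti representation (Kerns and Székely, 2006).

The proposition also explains the threshold. At a fixed $\tau$, making (6) small takes $J\asymp\log n$, so the shifts have size $\sqrt{\log n/k}$. Lipschitz continuity allows shifts of size $B^{-1/p}$ between separated blocks. These sizes agree when $B\asymp B^*$.

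The covariates in Theorem 1(b) form $B$ separated clusters. The obstruction persists without clusters, over a smaller polynomial range of $B$. The proof is in Section A.4.

**Proposition 2.** *Let the covariates be the midpoints of the $n=(ml)^p$ cells of a regular grid on $[0,1]^p$, with $l$ even. Take the $B=m^p$ subcubes of side $1/m$ as blocks. If $B=o\big((n/\log n)^{p/(3p+2)}\big)$, then the conclusion of Theorem 1(b) holds for this design with $\tau_0=1/6$.*

### 2.4 Results for General Designs

Call the covariates *$\kappa$-regular*, for a constant $\kappa\ge1$, if
$$\kappa^{-1}nr^p\le\#\{j:\|x_j-x_i\|\le r\}\le\kappa nr^p$$
for every $i$ and every $r$ with $\kappa(\log n/n)^{1/p}\le r\le1$. Grids are regular. So, with probability tending to one, are samples from a density on the cube that is bounded away from zero and infinity.

Consider a local contrast of the responses, normalized to unit length. Under complete randomization its variance is about $v(1-v)$. If the design balances the contrast, its variance falls to about $v(1-v)-\eta^2$. Since $v$ can be estimated from a local mean, the shortfall reveals $\eta^2$. A design with small imbalance must balance most such contrasts, which leads to the next theorem. Its proof is in Section A.5. Define
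$$\rho(\epsilon):=n\epsilon^{1+p/2}+\epsilon^{p/4}.$$

**Theorem 2.** *Let the covariates be $\kappa$-regular and let $q\in\{2,\infty\}$. Suppose that $\epsilon\ge(\log n/n)^{2/p}$ and $\epsilon=o(n^{-2/(p+2)})$. The following hold uniformly over balanced designs with $\Delta_q\le\epsilon$, using blinded statistics that do not depend on the design.*

*(a) There is a variance estimator that is uniformly consistent on $\mathcal P_q$. There is also a statistic $\hat Q$ with*
$$\sup_{\mathcal P_q}\mathbb E\Big|\hat Q-\frac1n\|p_T-p_C\|^2\Big|\to0.$$

*(b) For each $\alpha>0$ there is a constant $A=A(\alpha,\kappa,p)$ and a test of $p_T=p_C$ against constant effects with $\tau^2\ge A\rho(\epsilon)$, whose two maximal error probabilities over $\mathcal P_q$ sum to at most $\alpha$ for large $n$.*

The lower restriction on $\epsilon$ costs nothing in part (a), because $\epsilon$ is only an upper bound on the imbalance. Optimal pair matching, for example, has $\Delta_\infty=O(n^{-2/\max(p,2)})$ by Section A.1, so it is covered for every $p$.

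Both rates in Theorem 2 are sharp on $\mathcal P_2$. The proof is in Section A.6.

**Theorem 3.** *Let $n=Bk$ with $k\ge5\log n$ even, and put $\epsilon=B^{-2/p}$. There are $\kappa$-regular covariates, with $\kappa$ depending only on $p$, for which optimal blocking satisfies $\Delta_\infty\le\Delta_2\le\epsilon$ and has the following properties.*

*(a) If $\epsilon\ge cn^{-2/(p+2)}$ for a constant $c>0$, then no blinded estimator is uniformly consistent on $\mathcal P_2$.*

*(b) For each $\alpha>0$ there is a constant $a>0$ such that, for large $n$, every blinded test of $p_T=p_C$ against a constant effect with $\tau^2=a\min\{1,\rho(\epsilon)\}$ has maximal error probabilities over $\mathcal P_2$ summing to at least $1-\alpha$. If $\epsilon\le n^{-2/(p+2)-\delta}$ for a fixed $\delta>0$, the same holds over $\mathcal P_\infty$, with $a$ depending also on $\delta$.*

The same covariates are used in Theorem 1(b). Hence, on $\mathcal P_\infty$, the rate in Theorem 2(a) is sharp up to a factor $(\log n)^{2/(p+2)}$.

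## 3 Discussion

Among blinded estimators, the restriction to local alternatives in AKK can be removed once the design is sufficiently balanced. Below the thresholds above it cannot be removed in general. Under blocking, $V_{CMH}$ then already attains the smallest worst-case excess at small constant effects.

Better balance also discloses more. The rate $n^{-2/(p+2)}$ is the minimax squared error for estimating a Lipschitz regression function (Stone, 1982). Designs can achieve a smaller excess variance than this. For sampled covariates and $p\ge3$, the best rate is $n^{-2/p}$ (Cytrynbaum, 2026). Theorem 2 says that, on regular covariates, any design whose worst-case imbalance beats the regression rate reveals the size of a fixed effect to an observer without the labels.

This disclosure has limits. The sign of the effect stays hidden whenever $W$ and $-W$ have the same law. The effects detected in Theorem 2(b) are also at least of order $n^{-1/4}$, far above the local alternatives of AKK.

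Two gaps remain. On a regular grid, Proposition 2 does not reach the threshold of Theorem 1. For arbitrary designs and the class $\mathcal P_\infty$, the logarithmic factor is undetermined. Our results are asymptotic with $p$ fixed, and we have not examined the estimators in small samples.

## References

Azriel, D., Krieger, A. M. and Kapelner, A. (2026). Optimal designs with robust inference for binary treatment effects. arXiv:2607.05768.

Bai, Y., Huang, X., Romano, J. P., Shaikh, A. M. and Tabord-Meehan, M. (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

Gould, A. L. (1992). Interim analyses for monitoring clinical trials that do not materially affect the type I error rate. *Statistics in Medicine*, 11, 55–66.

Hajłasz, P. (1996). Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 5, 403–415.

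Kerns, G. J. and Székely, G. J. (2006). De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability*, 19, 589–608.

Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems*, 37.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics*, 6, 271–292.

Miller, F., Friede, T. and Kieser, M. (2009). Blinded assessment of treatment effects utilizing information about the randomization block length. *Statistics in Medicine*, 28, 1690–1706.

Milne, S. C. (1980). Peano curves and smoothness of functions. *Advances in Mathematics*, 35, 129–157.

Pashley, N. E. and Miratrix, L. W. (2021). Insights on variance estimation for blocked and matched pairs designs. *Journal of Educational and Behavioral Statistics*, 46, 271–296.

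Stoer, J. and Bulirsch, R. (2002). *Introduction to Numerical Analysis*, 3rd edition. Springer.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040–1053.

van der Meulen, E. A. (2005). Are we really that blind? *Journal of Biopharmaceutical Statistics*, 15, 479–489.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36, 646–664.

Xing, B. and Ganju, J. (2005). A method to estimate the variance of an endpoint from an on-going blinded trial. *Statistics in Medicine*, 24, 1807–1814.

---

# Supporting Information

## A Proofs

Throughout, $C$ denotes a constant that depends only on $p$ and, where relevant, $\kappa$. Write $\mu_i:=\mathbb E[Y_i\mid W]=v_i+\eta_iW_i$. For blocking designs put
$$\Lambda:=kB^{-2/p}=nB^{-1-2/p}.$$

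### A.1 Preliminary Bounds

Under uniform blocking,
$$f^\top\Sigma f=\frac k{k-1}\sum_b\sum_{i\in I_b}(f_i-\bar f_b)^2.$$
For any set $S$ of subjects, $\sum_S(f_i-\bar f_S)^2=\frac1{2|S|}\sum_{i,j\in S}(f_i-f_j)^2$. Hence, if $f$ satisfies (2) and the covariates in $S$ have diameter $D$,
$$\sum_{i\in S}(f_i-\bar f_S)^2\le\frac{|S|-1}{2|S|}D^2\sum_{i\in S}L_i^2.\tag{7}$$
The same identity gives $\Delta_\infty\le\frac2n\sum_b\sum_{i\in I_b}\|x_i-\bar x_b\|^2$.

We claim that optimal blocking satisfies
$$\frac1n\sum_b\sum_{i\in I_b}\|x_i-\bar x_b\|\le CB^{-1/p},\qquad \Delta_\infty\le CB^{-2/\max(p,2)}.\tag{8}$$

Suppose first that $p\ge2$. There is a surjection $\gamma:[0,1]\to[0,1]^p$ with $\|\gamma(t)-\gamma(t')\|\le C|t-t'|^{1/p}$ (Milne, 1980). Choose a preimage for each covariate, sort the preimages, and cut them into $B$ runs of size $k$. The runs span lengths $\ell_b$ with $\sum_b\ell_b\le1$. By concavity, this partition has mean squared distance to the block means at most $CB^{-1}\sum_b\ell_b^{2/p}\le CB^{-2/p}$. The optimal partition does no worse. Together with Cauchy–Schwarz, this gives (8).

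Now let $p=1$. Suppose that $\bar x_b\le\bar x_{b'}$ for two distinct blocks, while $x_i>x_j$ for some $i\in I_b$ and $j\in I_{b'}$. Swapping $i$ and $j$ increases $\sum_b\bar x_b^2$, and so decreases the objective. The ranges of the optimal blocks therefore have total length at most one, which gives (8).

### A.2 Proof of Theorem 1(a)

The assumption implies $\Lambda=o(\log n)$ and $\log B\asymp\log n$. By (1) and (8), it suffices to estimate $\bar s$. Set
$$\lambda:=\min\Big\{\log n,\Big(\frac{\log n}\Lambda\Big)^{1/4}\Big\},\qquad \delta:=\lambda B^{-1/p},\qquad t:=\min\Big\{\frac{\sqrt{\log B}}2,\frac{\sqrt k}{\log n}\Big\}.$$
Then $\lambda\to\infty$, $\delta\to0$ and $t/\sqrt k\to0$. For large $n$ we have $t\ge1/\log n$. Moreover,
$$\frac{\delta\sqrt k}t\le2\lambda\sqrt{\frac\Lambda{\log B}}+\delta\log n\to0.\tag{9}$$

**Step 1: pairing and grouping the blocks.** Discard each block whose subjects lie at average distance more than $\delta$ from the block mean. By (8), this removes a fraction at most $C/\lambda$ of the blocks.

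Divide $[0,1]^p$ into $\lceil1/\delta\rceil^p$ equal cubes, and pair the remaining blocks whose means lie in the same cube. Discard the unpaired blocks, of which there are at most $CB/\lambda^p$. For pair $j$, let $i_j$ be the subject of its first block that is closest to that block's mean. The $2k$ subjects of the pair lie at average distance at most $C\delta$ from $x_{i_j}$.

Next divide $[0,1]^p$ into $\lceil B^{1/(2p)}\rceil^p$ equal cubes, and group the pairs by the cube containing $x_{i_j}$. Discard groups with fewer than $B^{1/4}$ pairs. This removes at most $CB^{3/4}$ pairs. In total, a fraction $o(1)$ of the subjects has been discarded.

**Step 2: the estimator.** For pair $j$, with blocks $b$ and $b'$, put
$$D_j:=\frac1{\sqrt{2k}}\Big(\sum_{i\in I_b}Y_i-\sum_{i\in I_{b'}}Y_i\Big).$$
For a group $G$ containing $n_G$ subjects, let $M_G$ be the average of $e^{tD_j}$ over its pairs. Let $\hat s_G$ be $2t^{-2}\log M_G$, clipped to $[0,1/4]$. Define
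$$nV:=4\sum_G\frac{n_G}n\hat s_G.$$

**Step 3: consistency.** Condition on $W$. All bounds below are uniform over $W$, the groups and $\mathcal P_\infty$.

The $D_j$ are conditionally independent. Both blocks of a pair are exactly half treated. Comparing each success probability with its value at subject $i_j$ therefore gives
$$|\mathbb E[D_j\mid W]|\le C\delta\sqrt k,\qquad \operatorname{Var}(D_j\mid W)=s_{i_j}+O(\delta).$$
The cumulant generating function of a Bernoulli variable has third derivative bounded by one. So for $u\in\{t,2t\}$, Taylor's theorem and (9) give
$$\log\mathbb E[e^{uD_j}\mid W]=\frac{u^2}2s_{i_j}+O\Big(u\delta\sqrt k+u^2\delta+\frac{u^3}{\sqrt k}\Big)=\frac{u^2}2\big(s_{i_j}+o(1)\big).\tag{10}$$

Let $s_G$ be the average of $s_i$ over the subjects in $G$. Since $s\in\mathcal F_\infty$, every pair in $G$ has $s_{i_j}=s_G+o(1)$. Thus (10) gives
$$2t^{-2}\log\mathbb E[M_G\mid W]=s_G+o(1).$$

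We have $0\le s_i\le1/4$ and $t^2\le\frac14\log B$. So (10) also gives $\mathbb E[e^{2tD_j}\mid W]\le B^{1/8+o(1)}$ and $\mathbb E[M_G\mid W]\ge B^{-o(1)}$. Each group has at least $B^{1/4}$ pairs, so the ratio $M_G/\mathbb E[M_G\mid W]$ has conditional variance at most $B^{-1/8+o(1)}$. By Chebyshev's inequality, this ratio is within $B^{-1/32}$ of one with probability tending to one.

Since $t^{-2}B^{-1/32}\to0$ and $\hat s_G$ is bounded, $\mathbb E|\hat s_G-s_G|\to0$. Averaging over the groups gives $\mathbb E|nV-4\bar s|\to0$. ∎

### A.3 Proof of Proposition 1

**Step 1: the two shifts.** Let $G$ have the $J$-point Gauss–Hermite distribution for the standard normal law. It is symmetric and satisfies
$$|G|\le2\sqrt{J-1},\qquad \mathbb E[G^{2r}]\le(2r-1)!!\ \text{ for all }r,\ \text{ with equality for }r<J.\tag{11}$$
These facts follow from the standard theory of Gaussian quadrature (Stoer and Bulirsch, 2002, Section 3.6). The nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{J-1}$. The rule is exact up to degree $2J-1$, and it does not overestimate the integral of a polynomial whose derivative of order $2J$ is nonnegative.

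Let $\Gamma\sim\chi^2_{k+1}$ be independent of $G$, and define
$$U_1:=\frac{\tau G}{\sqrt k},\qquad U_0:=\tau G\sqrt{\Big(\frac1k-\frac1{4\Gamma}\Big)_+}.$$
Then (5) holds. Since $J-1\le\log n\le k/5$, we have $|U_a|<0.15$. All success probabilities therefore lie in $(1/4,3/4)$.

**Step 2: moments of a block.** Label the subjects of one block $1,\dots,k$. Products of an odd number of the $W_i$ have mean zero by symmetry. Let $m_{2d}:=\mathbb E[W_1\cdots W_{2d}]$. Multiplying $\sum_{i\le k}W_i=0$ by $W_1\cdots W_{2d-1}$ and taking expectations gives
$$(2d-1)m_{2d-2}+(k-2d+1)m_{2d}=0.$$
Hence, for $2d\le k$,
$$m_{2d}=\frac{(-1)^d(2d-1)!!}{(k-1)(k-3)\cdots(k-2d+1)}=(2d-1)!!\;\mathbb E\big[(-1/\Gamma)^d\big].\tag{12}$$

The geometric mean of the $d$ largest numbers among $1,3,\dots,k-1$ is at least that of all of them. The latter is at least $((k/2)!)^{2/k}\ge k/6$. Therefore
$$\mathbb E[\Gamma^{-d}]\le(6/k)^d.\tag{13}$$
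The chi-square density gives $\mathbb E[\Gamma^{-d}e^{-\Gamma/2}]=2^{d-(k+1)/2}\,\mathbb E[\Gamma^{-d}]$. Consequently,
$$\mathbb E\big[\Gamma^{-d}\mathbf 1\{\Gamma<k/4\}\big]\le e^{k/8}\,2^{d-k/2}(6/k)^d\le e^{-k/5}(12/k)^d.\tag{14}$$

**Step 3: the responses in one block.** Put $\xi_i=2Y_i-1$. Relative to the uniform law on $\{-1,1\}^k$, the two densities of $\xi$ are
$$f_0(\xi)=\mathbb E\prod_{i\le k}(1+2\xi_iU_0),\qquad f_1(\xi)=\mathbb E\prod_{i\le k}\big(1+2\xi_i(U_1+\tau W_i/2)\big).$$
The symmetry of $U_0$ and the arithmetic–geometric mean inequality give
$$f_0\ge\mathbb E(1-4U_0^2)^{k/2}\ge1-2k\,\mathbb E[U_0^2]\ge\tfrac12.$$

Let $\alpha_r:=\mathbb E\prod_{i\le2r}(U_1+\tau W_i/2)$ and $\beta_r:=\mathbb E[U_0^{2r}]$. The corresponding moments of odd order vanish. Expanding both densities in products of the $\xi_i$ and using Parseval's identity,
$$\chi^2(f_1\|f_0)\le2\sum_{r=1}^{k/2}\binom k{2r}4^{2r}(\alpha_r-\beta_r)^2.\tag{15}$$

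By (12),
$$\alpha_r=\tau^{2r}\sum_{d=0}^r\binom{2r}{2d}\frac{\mathbb E[G^{2r-2d}]}{k^{r-d}}\,(2d-1)!!\;\mathbb E\Big[\Big(-\frac1{4\Gamma}\Big)^d\Big].$$
We use the identity $\binom{2r}{2d}(2r-2d-1)!!\,(2d-1)!!=(2r-1)!!\binom rd$.

For $r<J$, this identity and (11) give
$$\alpha_r=(2r-1)!!\,\tau^{2r}\,\mathbb E\Big[\Big(\frac1k-\frac1{4\Gamma}\Big)^r\Big].$$
The moment $\beta_r$ is the same expression with a positive part. The two integrands differ only when $\Gamma<k/4$, and then by at most $(4\Gamma)^{-r}$. By (14),
$$|\alpha_r-\beta_r|\le(2r-1)!!\,(3\tau^2/k)^re^{-k/5}.$$

For $r\ge J$, the same identity with (11) and (13) gives $|\alpha_r|\le(2r-1)!!\,(2.5\tau^2/k)^r$. Also $0\le\beta_r\le(2r-1)!!\,(\tau^2/k)^r$. Hence
$$|\alpha_r-\beta_r|\le(2r-1)!!\,(3.5\tau^2/k)^r.$$

Since $\binom k{2r}\big((2r-1)!!\big)^2\le k^{2r}$ and $\tau\le1/6$, Equation (15) yields
$$\chi^2(f_1\|f_0)\le2e^{-2k/5}\sum_{r\ge1}(12\tau^2)^{2r}+2\sum_{r\ge J}(14\tau^2)^{2r}\le n^{-2}+3(14\tau^2)^{2J}.$$

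The blocks are independent under both $P_0$ and $P_1$. Thus $1+\chi^2(P_1\|P_0)=\big(1+\chi^2(f_1\|f_0)\big)^B$. The inequality $4\,\mathrm{TV}^2\le\chi^2$ now gives (6). ∎

We record one consequence. Since $(14/36)^2<e^{-1.8}$ and $B\le n$,
$$J=\lceil\log n\rceil\quad\text{implies}\quad\mathrm{TV}(P_0,P_1)\to0.\tag{16}$$

### A.4 Proofs of Theorem 1(b) and Proposition 2

**The covariates.** For a positive integer $N$, put $t_N:=\lfloor N^{1/p}\rfloor+1$. Choose a set $Z_N$ of $N$ lattice points with
$$\{1,\dots,t_N-1\}^p\subseteq Z_N\subseteq\{1,\dots,t_N\}^p.$$
Let $h:=1/t_B$, so that $\frac12B^{-1/p}\le h\le B^{-1/p}$. Divide $[0,1]^p$ into cubes of side $h$. At the center of each cube indexed by $Z_B$, center a copy of the lattice $\{1,\dots,t_k\}^p$ with spacing $h/(4\sqrt p\,t_k)$. Place subjects at the points indexed by $Z_k$.

This gives $B$ clusters of $k$ subjects. Each cluster lies within $h/8$ of its cube's center. It therefore has diameter at most $h/4$, and different clusters are at distance at least $3h/4$. We need four properties.

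*(i) The clusters are the unique optimal blocks.* The objective equals $\frac1{2k}\sum_i\sum_{j\in I(i)}\|x_i-x_j\|^2$, where $I(i)$ is the block containing $i$. Each inner sum is uniquely minimized by the cluster of $i$. By (7), this design has $\Delta_2\le h^2/32\le B^{-2/p}$.

*(ii) The covariates are regular, with a constant depending only on $p$.* A ball of radius $R\le Ct_N$ about a point of $Z_N$ contains $\asymp(1+R)^p$ points of $Z_N$. The spacing within clusters is $\asymp n^{-1/p}$. So for $n^{-1/p}\le r\le h/2$, a ball of radius $r$ about a subject contains $\asymp nr^p$ subjects.

For $h/2<r\le1$, the ball contains every cluster whose center is within $r/2$ of the subject's own cluster center. It meets only clusters whose centers are within $2r$. It therefore contains $\asymp k(r/h)^p\asymp nr^p$ subjects.

*(iii) The priors of Proposition 1 are smooth.* If $256(J-1)\tau^2\le\Lambda$, then (5) gives $|U_a|\le h/4$, so both priors are supported in $\mathcal P_\infty$. Without this condition, (2) still holds with $L_i=3|v_i-\frac12|/h$. By (5) and Markov's inequality,
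$$\pi_a(\mathcal P_2)\ge1-36\tau^2/\Lambda.\tag{17}$$

*(iv) The two priors have different variances.* Since $\lambda_{\max}(\Sigma)\le2$ and $\Sigma\mathbf 1=0$, Equations (1) and (5) give, on the support of $\pi_a$,
$$\sigma_n^2=1-a\tau^2+O(\log n/k).\tag{18}$$

**Proof of Theorem 1(b).** Here $k/\log n\to\infty$ and $\Lambda\ge C_0^{-(p+2)/p}\log n$. Take $J=\lceil\log n\rceil$ and
$$\tau_0:=\min\Big\{\frac16,\ \frac1{16}C_0^{-(p+2)/(2p)}\Big\}.$$
By (iii), both priors are supported in $\mathcal P_\infty$.

Let $V$ be blinded and conservative under the null, and put $Z:=\min\{1,(1-nV)_+\}$. By (18), $\mathbb E_{P_0}[Z]\to0$. Since $Z$ is a bounded function of $Y$, (16) gives $\mathbb E_{P_1}[Z]\to0$.

For each $n$, choose a parameter in the support of $\pi_1$ at which $\mathbb E[Z]\le\mathbb E_{P_1}[Z]$. Along this sequence $(1-nV)_+\to0$ in probability, while $\sigma_n^2\to1-\tau^2$. This proves (4). A uniformly consistent estimator would be conservative under the null and would contradict (4). ∎

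**Proof of Proposition 2.** Use Proposition 1 with $J=\lceil\log n\rceil$, and put $w:=\sqrt{\log n/k}$. Then $|U_a|\le w$ and $w\to0$. Multiply the shift at each subject by $\min\{1,d_i/w\}$, where $d_i$ is the distance from $x_i$ to the boundary of its subcube. The tapered shift is 1-Lipschitz on each subcube and vanishes on the boundaries. The modified priors are therefore supported in $\mathcal P_\infty$. Equation (18) still holds.

The taper changes the success probabilities of at most a fraction $4pwB^{1/p}$ of the subjects. For Bernoulli laws with means in $(1/4,3/4)$, the Kullback–Leibler divergence is at most $16/3$ times the squared difference of the means. Condition on the shifts and on $W$, and then average. By convexity and (5), the divergence between the tapered and untapered laws of $Y$ is at most
$$CnwB^{1/p}\,\frac{\tau^2}k=C\tau^2\sqrt{\frac{B^{3+2/p}\log n}n}\to0.$$
By Pinsker's inequality, (16) holds for the modified priors. The preceding proof now applies unchanged. ∎

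### A.5 Proof of Theorem 2

Let $h\to0$ with $h\ge\kappa(\log n/n)^{1/p}$. Put $\nu:=nh^p$ and $K:=2(4\kappa^2)^{1/p}$. Take $n$ large enough that $\nu\ge16\kappa$ and $2Kh\le1$.

**Step 1: neighborhoods.** Choose a maximal set of covariates $z_b$ with pairwise distances greater than $h$. There are at most $Ch^{-p}$ of them, and every ball of radius $4Kh$ contains at most $C$ of them.

Assign each subject to a center within distance $h$. Let $\omega_b$ be the fraction assigned to $z_b$, so that $\sum_b\omega_b=1$ and $\omega_b\le\kappa h^p$. Let $S_b:=\{i:\|x_i-z_b\|\le2Kh\}$, and let $\bar v_b,\bar\eta_b$ be averages over $S_b$. Define
$$d_b^2:=\frac1\nu\sum_{i\in S_b}\big[(v_i-\bar v_b)^2+(\eta_i-\bar\eta_b)^2\big].$$
By (7), the bounded overlap of the $S_b$, and Cauchy–Schwarz,
$$h^p\sum_bd_b^2\le Ch^2,\qquad h^p\sum_bd_b\le Ch.\tag{19}$$
With $H:=\max_i|\eta_i|$, it follows that
$$\Big|\sum_b\omega_b\bar\eta_b^2-\frac{\|\eta\|^2}n\Big|\le CHh,\qquad \Big|\sum_b\omega_b\bar v_b(1-\bar v_b)-\frac1n\sum_iv_i(1-v_i)\Big|\le Ch.\tag{20}$$

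**Step 2: local weights and contrasts.** Let $\phi(t):=\min\{1,(2-t)_+\}$. For $\lambda\in[0,1/2]$, put
$$\phi_b(x):=\phi\Big(\frac{\|x-z_b\|}h\Big)-\lambda\,\phi\Big(\frac{\|x-z_b\|}{Kh}\Big),\qquad \psi_b:=\frac{\phi_b}{\big(\sum_i\phi_b(x_i)^2\big)^{1/2}}.$$
We have $\phi_b\ge1/2$ within distance $h$ of $z_b$, so $\sum_i\phi_b(x_i)^2\ge\nu/(4\kappa)$. Hence $|\psi_b|\le2\sqrt{\kappa/\nu}\le1/2$. Define
$$g_b:=\psi_b^2,\qquad a_b:=\psi_b\sqrt{1-\psi_b^2},$$
and use the same symbols for their vectors of values at the covariates.

At $\lambda=0$ we have $\sum_ia_{bi}>0$. Let $N(r)$ count the subjects within distance $r$ of $z_b$. Regularity gives $N(Kh)\ge4N(2h)$. So at $\lambda=1/2$, the sum $\sum_ia_{bi}$ is at most a positive multiple of
$$N(2h)-\tfrac{\sqrt3}4\big(N(Kh)-N(2h)\big)<0.$$
By continuity we may choose $\lambda$, separately for each $b$, to make the sum zero. Then
$$\sum_ia_{bi}=0,\qquad \sum_ig_{bi}=1,\qquad a_{bi}^2=g_{bi}(1-g_{bi}),\qquad g_{bi}\le C/\nu.\tag{21}$$

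**Step 3: the design balances these vectors on average.** The functions $\sqrt\nu\,a_b$ and $\nu g_b$ are $(C/h)$-Lipschitz and vanish beyond distance $2Kh$ from $z_b$. By bounded overlap, every signed sum $\sum_b\pm\sqrt\nu\,a_b$ is also $(C/h)$-Lipschitz. Its inner product with $W$ therefore has second moment at most $Cn\epsilon/h^2$. The same holds for $\sum_b\pm\nu g_b$. Averaging over independent uniform signs removes the cross terms and gives
$$\sum_b\omega_b\,\mathbb E(a_b^\top W)^2\le\frac{C\epsilon}{h^2},\qquad \sum_b\omega_b\,\mathbb E(g_b^\top W)^2\le\frac{C\epsilon}{\nu h^2}.\tag{22}$$

**Step 4: estimating the squared effect.** Put $\hat v_b:=g_b^\top Y$ and
$$T_b:=\hat v_b(1-\hat v_b)-(a_b^\top Y)^2,\qquad T:=\sum_b\omega_bT_b.$$
Because $Y_i^2=Y_i$, we have $\hat v_b(1-\hat v_b)=\sum_ig_{bi}Y_i^2-\hat v_b^2$. By the third identity in (21), the conditional variances of the $Y_i$ cancel exactly, leaving
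$$\mathbb E[T_b\mid W]=\sum_ig_{bi}(\mu_i-g_b^\top\mu)^2-(a_b^\top\mu)^2.\tag{23}$$

On $S_b$, write $\mu_i=\bar v_b+\bar\eta_bW_i+r_i$, where $\sum_{S_b}r_i^2\le2\nu d_b^2$. By (21) and Cauchy–Schwarz,
$$\sum_ig_{bi}(\mu_i-g_b^\top\mu)^2=\bar\eta_b^2\big(1-(g_b^\top W)^2\big)+O(Hd_b+d_b^2),$$
$$(a_b^\top\mu)^2\le2H^2(a_b^\top W)^2+4\nu d_b^2.$$
Let $R:=\sum_b\omega_b(a_b^\top\mu)^2$. Equations (19) and (22) give $\mathbb E[R]\le C(H^2\epsilon/h^2+\nu h^2)$. Together with (20) and (23), they also give
$$\mathbb E\Big|\mathbb E[T\mid W]-\frac{\|\eta\|^2}n\Big|\le C\Big(\frac{H^2\epsilon}{h^2}+Hh+\nu h^2\Big).$$

It remains to bound the fluctuation of $T$ given $W$. The entries of $Y-\mu$ are then independent, centered and bounded. Since $\|a_b\|\le1$, the variable $a_b^\top(Y-\mu)$ has a bounded fourth moment. Hence $\operatorname{Var}(T_b\mid W)\le C\big(1+(a_b^\top\mu)^2\big)$.

The variables $T_b$ and $T_{b'}$ are conditionally independent unless $S_b$ meets $S_{b'}$. For each $b$, this happens for at most $C$ indices $b'$. Therefore $\operatorname{Var}(T\mid W)\le Ch^p(1+R)$, and so
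$$\mathbb E\big|T-\mathbb E[T\mid W]\big|\le C\big(h^{p/2}+\mathbb E[R]\big).$$
Combining these bounds,
$$\mathbb E\Big|T-\frac{\|\eta\|^2}n\Big|\le C\Big(\frac{H^2\epsilon}{h^2}+Hh+nh^{p+2}+h^{p/2}\Big).\tag{24}$$

**Step 5: part (a).** Take $h=(\epsilon/n)^{1/(p+4)}$. The lower restriction on $\epsilon$ gives $\nu\ge n^{2/(p+4)}$, so this choice is allowed. Moreover,
$$\epsilon/h^2=nh^{p+2}=\big(n\epsilon^{1+p/2}\big)^{2/(p+4)}\to0.$$
By (24), $\hat Q:=4T$ has the required property.

Define the variance estimator by
$$nV:=4\sum_b\omega_b(a_b^\top Y)^2=4\sum_b\omega_b\hat v_b(1-\hat v_b)-4T.$$
By (21),
$$\mathbb E|\hat v_b-\bar v_b|\le\mathbb E|g_b^\top W|+Cd_b+C\nu^{-1/2}.$$
The $\omega$-weighted average of the right side tends to zero by (19) and (22). Equations (20) and (24) then give $\mathbb E|nV-4\bar s|\to0$, uniformly over parameters and designs. Finally, $|\sigma_n^2-4\bar s|\le4\epsilon\to0$.

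**Step 6: part (b).** Take $h=M\sqrt\epsilon$ for a constant $M\ge\kappa$. At a constant effect, $H=|\tau|/2$. Using $Hh\le H^2/M^2+M^2h^2$ and $h^2\le nh^{p+2}$ in (24), we obtain
$$\mathbb E|4T-\tau^2|\le C\big(\tau^2/M^2+M^{p+4}\rho(\epsilon)\big).$$
Reject when $4T\ge A\rho(\epsilon)/2$. By Markov's inequality, the type I error is at most $2CM^{p+4}/A$.

If $\tau^2\ge A\rho(\epsilon)$, acceptance requires $|4T-\tau^2|\ge\tau^2/2$. This has probability at most $2C(M^{-2}+M^{p+4}/A)$. Choosing first $M$ and then $A$ large makes the sum at most $\alpha$. ∎

### A.6 Proof of Theorem 3

Use the clustered covariates of Section A.4. Regularity and the imbalance bound were proved there. Since $\epsilon=B^{-2/p}$, we have $\rho(\epsilon)=\Lambda+B^{-1/2}$.

**Part (a).** Here $\Lambda$ is bounded away from zero and $k/\log n\to\infty$. Take $J=\lceil\log n\rceil$ and a fixed $\tau\in(0,1/6]$ with $36\tau^2/\Lambda\le1/4$.

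Suppose that a blinded $V$ is uniformly consistent on $\mathcal P_2$. By (17) and (18), the event $\{nV<1-\tau^2/2\}$ has probability at most $1/4+o(1)$ under $P_0$, and at least $3/4-o(1)$ under $P_1$. This contradicts (16).

**Part (b).** For any blinded test, the two maximal error probabilities over $\mathcal P_q$ sum to at least
$$1-\mathrm{TV}(P_0,P_1)-\pi_0(\mathcal P_q^c)-\pi_1(\mathcal P_q^c).\tag{25}$$
Let $a\le1/36$, so that $\tau\le1/6$. There are three cases.

*Case 1: $\Lambda\le B^{-1/2}$.* Take $J=1$. Both priors are supported in $\mathcal P_\infty$, and $\tau^2\le2aB^{-1/2}$. The exponent in (6) is at most $3(28a)^2+1/n$.

*Case 2: $\Lambda>B^{-1/2}$ and $q=2$.* Now $\tau^2\le2a\Lambda$. Take $J=\lceil\log n\rceil$. By (16) and (17), the bound (25) is at least $1-144a-o(1)$.

*Case 3: $\Lambda>B^{-1/2}$, $q=\infty$ and $\epsilon\le n^{-2/(p+2)-\delta}$.* Again $\tau^2\le2a\Lambda$, and now $\Lambda\le n^{-\delta}$. Take $J=\lceil1/\delta\rceil$ and $a\le1/(512J)$. By property (iii) of Section A.4, both priors are supported in $\mathcal P_\infty$. The exponent in (6) is at most $3n\cdot n^{-2J\delta}+1/n\le4/n$.

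In each case, (25) is at least $1-\alpha$ once $a$ is small enough and $n$ is large. ∎
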